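# Explore-then-Commit with Reversals: When Is Double Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double explore-then-commit (DETC) strategy of Jin, Xu, Xiao and Gu samples two arms in pairs, commits to one, and then changes its mind at most twice. DETC is asymptotically optimal, but for an unknown gap its finite-time guarantees rely on a fallback that reopens the paired experiment. We determine when this fallback is needed. For exponential-family rewards, we prove that the best asymptotic regret rate of an instance-dependent optimal strategy with $s\ge1$ reversals is exactly $\Delta/\min\{d,sJ\}$. Here $\Delta$ is the gap, $d$ is the Lai–Robbins divergence, and $J$ is the divergence per pair from the nearest tie. If only minimax optimality is required, $s$ is replaced by $2^s-1$. It follows that four-stage DETC can be both instance-dependent optimal and asymptotically optimal if and only if the rewards have nonnegative skewness. Gaussian rewards are the borderline case. There the optimal regret of such a strategy is $\frac2\Delta\big(\log T+\sqrt{\log T/\pi}\big)+o(\sqrt{\log T})$, and a third reversal removes the square-root term. With three or more arms, no bounded number of reversals is enough, even if exploration uses successive elimination.

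## 1 Introduction

Consider a bandit with two arms of unknown means $\mu_1>\mu_2$, played up to a known horizon $T$. Let $\Delta=\mu_1-\mu_2$, and let $N_i$ be the total number of pulls of arm $i$. The regret is $R_\mu(T)=\Delta\,\mathbb E_\mu[N_2]$. A strategy is *consistent* if $R_\mu(T)\le T^{o(1)}$ on every instance. For rewards from an exponential family, Lai and Robbins (1985) showed that consistency implies

$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ge\frac{\Delta}{\mathrm{kl}(\mu_2,\mu_1)}.\tag{1}$$

A strategy attaining (1) is *asymptotically optimal*. There are also two standard finite-time criteria, both uniform over instances. A strategy is *instance-dependent optimal* if $R_\mu(T)=O(\Delta+\log(e+T\Delta^2)/\Delta)$, and *minimax optimal* if $R_\mu(T)=O(\Delta+\sqrt T)$. The first implies the second, since $R_\mu(T)\le T\Delta$.

Explore-then-commit (ETC) runs one paired experiment and then keeps the winner forever. For unit-variance Gaussian rewards its best rate is $4/\Delta$, twice the bound (1) (Garivier et al., 2016). Jin et al. (2020) recovered the rate $2/\Delta$ with the four stages of DETC: explore in pairs, pull the leader, pull the other arm, and commit.

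Their four-stage algorithm for unknown gaps (Algorithm 2) has no finite-time optimality guarantee. To obtain one, their Algorithm 3 restarts paired exploration whenever the third stage is inconclusive. This gives up an attractive feature of DETC. Without the fallback, a clinical trial or A/B test is run only once, and afterwards a single treatment is in use at any time. This raises the following question.

> *If the paired experiment cannot be reopened, but the commitment can be reversed $s$ times, what is the best regret compatible with finite-time optimality? Are the two reversals of DETC enough?*

### 1.1 Our Contributions

Write $\bar\mu=(\mu_1+\mu_2)/2$ and

$$d=\mathrm{kl}(\mu_2,\mu_1),\qquad J=\mathrm{kl}(\mu_1,\bar\mu)+\mathrm{kl}(\mu_2,\bar\mu).$$

We prove that the optimal asymptotic rate with $s\ge1$ reversals is $\Delta/\min\{d,\kappa J\}$. The multiplier is $\kappa=s$ for instance-dependent optimal strategies and $\kappa=2^s-1$ for consistent minimax optimal strategies. In each case one algorithm attains this rate on all instances.

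For instance-dependent optimal strategies we determine the regret up to $o(\sqrt{\log T})$. A term of order $\sqrt{\log T}$ appears exactly when $d=sJ$. For unit-variance Gaussian rewards, $d=2J$ on every instance, and the result is as follows.

| Reversals | Optimal regret, up to $o(\sqrt{\log T})$ |
|---|---|
| $s=0$ (ETC) or $s=1$ | $\frac4\Delta\log T$ |
| $s=2$ (DETC) | $\frac2\Delta\log T+\frac2\Delta\sqrt{\log T/\pi}$ |
| $s\ge3$ | $\frac2\Delta\log T$ |

These upper bounds hold for all 1-subgaussian rewards, so the fallback of Jin et al. can be removed. In other families the answer depends on skewness. Two reversals suffice for Poisson and exponential rewards, whereas no fixed number suffices for all Bernoulli problems.

Finally, for $K\ge3$ arms, we prove that one elimination phase followed by boundedly many switches cannot combine asymptotic optimality with either finite-time criterion.

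**Notation.** We write $L=\log T$ and $m\wedge n=\min\{m,n\}$. The constant $C$ may change between lines. In finite-time bounds it does not depend on $T$ or the instance. In asymptotic statements the instance is fixed, and constants may depend on it.

## 2 Related Work

Paired sampling followed by an irrevocable choice goes back to Anscombe (1963). Garivier et al. (2016) found its optimal Gaussian rate. The quantity $J$ governs two-armed best-arm identification under uniform sampling (Kaufmann et al., 2014), so the rate $\Delta/J$ without reversals is the expected one. Our contribution is the dependence on the number of reversals. The closest work is Jin et al. (2020), from which we take the idea of learning the leader's mean before testing the other arm.

Perchet et al. (2016) and Gao et al. (2019) found the optimal polynomial regret rates with a fixed number of batches. Simchi-Levi and Xu (2019) did so with a fixed number of switches. Our run lengths adapt their geometric and minimax grids, and our lower bound borrows the device of locating the first long batch or run. In those models a fixed budget rules out finite-time optimality. In ours, a longer paired stage compensates for a small budget, and the cost appears in the coefficient of $\log T$.

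Unrestricted strategies can combine asymptotic and finite-time guarantees (Ménard and Garivier, 2017; Lattimore, 2018; Qin et al., 2025). So can batched strategies that may resume exploring several arms (Ren et al., 2024). Our algorithm uses the likelihood ratio statistic of Garivier and Kaufmann (2016), with thresholds of the $\log(T/n)$ type used by Lai (1987) and Ménard and Garivier (2017).

## 3 Explore-then-Commit Strategies with Reversals

Rewards come from a known one-parameter natural exponential family. The law with mean $x$ has natural parameter $\theta(x)$ and variance $V(x)$. The means lie in a known closed interval $\mathcal X$ inside the open domain of means, with $0<v_-\le V\le v_+<\infty$ on $\mathcal X$. This covers any compact interval in any family, and $\mathcal X=\mathbb R$ for Gaussian rewards. An instance is *interior* if its means lie in the interior of $\mathcal X$. Asymptotic rates are always understood on interior instances.

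We use the standard identities $\theta'=1/V$ and

$$\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{V(z)}\,dz,\qquad \mathrm{kl}(z,y)=\mathrm{kl}(z,x)+\mathrm{kl}(x,y)+(z-x)(\theta(x)-\theta(y)).\tag{2}$$

In particular, $(x-y)^2/(2v_+)\le \mathrm{kl}(x,y)\le(x-y)^2/(2v_-)$ on $\mathcal X$.

A strategy belongs to $\Pi_s$ if it pulls the arms in pairs up to a stopping time of $\tau$ pairs, and changes arm at most $s$ times within its remaining pulls. Each such change is a *reversal*. We set $\tau=\infty$ if the horizon ends first. The strategy may be randomized, may depend on $T$, and observes every reward immediately. Thus ETC lies in $\Pi_0$ and four-stage DETC lies in $\Pi_2$.

To treat both finite-time criteria together, let $\varphi_0(h)=\log(e+h)$ and $\varphi_\alpha(h)=h^\alpha$ for $0<\alpha<1$. A strategy is *$\alpha$-safe* if

$$R_\mu(T)\le C\big(\Delta+\varphi_\alpha(T\Delta^2)/\Delta\big)$$

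for all $T$ and all $\mu\in\mathcal X^2$ with $\Delta=|\mu_1-\mu_2|>0$. Instance-dependent optimality is $\alpha=0$, and minimax optimality is $\alpha=1/2$. For $s\ge1$ define

$$\kappa=\sum_{j=0}^{s-1}(1-\alpha)^{-j},\qquad b=1/\kappa.$$

### 3.1 Warm-Up: Stopping on a Tie

We first explain the case $s=2$, $\alpha=0$ informally, ignoring logarithmic factors. Suppose that the arms are tied, and that the paired stage nevertheless ends early with probability $p$. The strategy then pulls the leader $M$ times.

The other arm has barely been sampled and could be better, so safety requires $pM\lesssim1$. Once the strategy leaves the leader, any return to it is final. All decisions therefore rest on $M$ rewards of the leader, which cannot resolve a gap of $M^{-1/2}$. Safety at that gap requires $pT\lesssim M$.

Together these force $p\lesssim T^{-1/2}$. Evidence against a tie accumulates at rate $J$ per pair, so the paired stage must last at least $L/(2J)$ pairs. For Gaussian rewards this is the entire Lai–Robbins allowance $L/d$.

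### 3.2 The Algorithm and Its Regret

Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$, projected onto $\mathcal X$. Define

$$Z(m,n)=\min_{\lambda\in\mathcal X}\big\{m\,\mathrm{kl}(\hat\mu_{1,m},\lambda)+n\,\mathrm{kl}(\hat\mu_{2,n},\lambda)\big\}.$$

By (2), the minimizer is $(m\hat\mu_{1,m}+n\hat\mu_{2,n})/(m+n)$. For $1\le n\le T$ and $0<c\le1$, let

$$\ell(n)=\log(eT/n),\qquad \beta_c(n)=c\log(T/n)+6\log\ell(n).$$

The grid $\mathcal T$ starts at $1$, and the successor of $n<T$ is $\min\{T,\,n+\lceil n/\ell(n)\rceil\}$. For $1\le x\le T$, let $\lceil x\rceil_{\mathcal T}$ be the least grid point that is at least $x$. It is at most $2x$.

The run lengths are set by $u_j=b\sum_{i=1}^{s-j}(1-\alpha)^{-i}$ for $1\le j\le s$. These exponents decrease and satisfy

$$u_1=1-b,\qquad u_j=(1-\alpha)u_{j-1}-b\quad(j\ge2),\qquad u_s=0.\tag{3}$$

Let $M_0(n)=n$ and $M_j(n)=\lceil T(n/T)^{u_j}\rceil_{\mathcal T}$.

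> **Algorithm 1: ETC with $s$ Reversals**
>
> **Input:** $T$, $s\ge1$, $\alpha\in[0,1)$. The algorithm halts after $T$ pulls.
>
> *Stage I: Explore in pairs.* Stop after $\tau$ pairs, where $\tau$ is the first grid point with $Z(\tau,\tau)\ge\beta_b(\tau)$. The *leader* is the arm with the larger estimate at that time.
>
> *Stage II: Pull one arm at a time.* For $j=1,\dots,s$, run $j$ pulls the leader if $j$ is odd, and the other arm if $j$ is even, until that arm's total count is $M_j(\tau)$. Whenever the counts $(m,n)$ lie in $\mathcal T^2$, starting with $(\tau,\tau)$, check whether $Z(m,n)\ge\beta_1(m\wedge n)$. If so, go to Stage III immediately.
>
> *Stage III: Commit.* Select the arm whose current estimate is larger, and use it for all remaining pulls.

Since $M_s=T$, the last run ends only through a successful check or at the horizon. So the algorithm lies in $\Pi_s$. For $s=2$ it has the four stages of DETC, and if also $\alpha=0$ its first commitment has length about $\sqrt{\tau T}$.

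With $\theta_i=\theta(\mu_i)$ and $\bar\theta=\theta(\bar\mu)$, define

$$\sigma^2=V(\mu_1)\Big(\frac{\theta_1-\bar\theta}{J}\Big)^2+V(\mu_2)\Big(\frac{\theta_1-\theta_2}{d}-\frac{\bar\theta-\theta_2}{J}\Big)^2,$$

$$R^*_\mu(T)=\frac{\Delta\log T}{\min\{d,\kappa J\}}+\mathbf 1\{d=\kappa J\}\,\Delta\sigma\sqrt{\frac{\log T}{2\pi d}}.$$

**Theorem 3.1.** *Algorithm 1 is $\alpha$-safe and consistent. On every interior instance,*
$$R_\mu(T)\le R^*_\mu(T)+o(\sqrt{\log T}).$$
*The algorithm for the unit-variance Gaussian family satisfies the same bounds for arbitrary 1-subgaussian rewards.*

Appendix A contains the proof. Taking $s=2$ and $\alpha=0$ gives all three optimality guarantees of Algorithm 3 of Jin et al. (2020), without the fallback.

### 3.3 A Matching Lower Bound

**Theorem 3.2.** *Let $s\ge1$ and $\alpha\in[0,1)$. On every interior instance, every consistent $\alpha$-safe strategy in $\Pi_s$ satisfies*
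$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ge\frac{\Delta}{\min\{d,\kappa J\}},$$
*and $\mathbb P_\mu\big(\tau\ge(1-\epsilon)L/(\kappa J)\big)\to1$ for each $\epsilon>0$. If $\alpha=0$, then moreover*
$$R_\mu(T)\ge R^*_\mu(T)-o(\sqrt{\log T}).$$

Appendix B contains the proof. For $s=1$, the first check of Algorithm 1 succeeds, so it never reverses. A single reversal therefore gives no improvement over ETC.

The square-root term arises because the strategy must wait for two different likelihood ratios to become large. When $d=\kappa J$, the two waiting times agree to first order, and the strategy pays for the larger of their fluctuations.

### 3.4 When Is Double Enough?

**Corollary 3.3.** *The class $\Pi_2$ contains a strategy that is both instance-dependent optimal and asymptotically optimal if and only if $V$ is nondecreasing on $\mathcal X$. Equivalently, every law with mean in $\mathcal X$ has nonnegative skewness.*

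*Proof.* By Theorems 3.1 and 3.2, such a strategy exists exactly when $2J\ge d$ on all interior instances. Let
$$w(z)=2\min\{z-\mu_2,\ \mu_1-z\}-(z-\mu_2),\qquad z_0=\mu_2+2\Delta/3.$$
The function $w$ is positive on $(\mu_2,z_0)$, is negative on $(z_0,\mu_1)$, and has integral zero over $[\mu_2,\mu_1]$. By (2),
$$2J-d=\int_{\mu_2}^{\mu_1}w(z)\Big(\frac1{V(z)}-\frac1{V(z_0)}\Big)dz.$$
If $V$ is nondecreasing, the integrand is nonnegative. Otherwise $V'<0$ on some interior interval, and $2J<d$ for any two means in that interval. Finally, the third central moment of the law with mean $x$ is $V(x)V'(x)$. ∎

For unit-variance Gaussian rewards, $d=\Delta^2/2$ and $J=\Delta^2/4$, so $\sigma=2/\Delta$. This gives the table in Section 1.1. Theorem 3.2 also shows that a Gaussian DETC with both optimality properties incurs all but $o(\log T)$ of its regret in its *first* exploration stage. In the original DETC, the leading term comes from the second.

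For Bernoulli means $(0.9,0.5)$ we have $d/J\approx2.51$. Every instance-dependent optimal DETC then exceeds the Lai–Robbins rate by at least 25%, and exactly three reversals are needed to attain that rate. In general $J\le2\log2$ for Bernoulli rewards, while $d\to\infty$ as $\mu_1\to1$. Hence for every $s$ and $\alpha$, asymptotic optimality fails on some compact $\mathcal X\subset(0,1)$.

## 4 Reversals for $K$-Armed Bandits

For $K$ arms we allow a more flexible exploration phase. It proceeds in rounds, and each round pulls every active arm once. All arms start active. After a round, the strategy may drop arms for the rest of the phase, keeping at least one. The phase ends at a stopping time of $\tau$ rounds, with $\tau=\infty$ if the horizon ends first.

Afterwards the strategy may pull any arms, including dropped ones, and may change arm at most $s$ times. Call this class $\Pi_{K,s}$. The $K$-armed DETC of Jin et al. (2020) can be implemented in it with $s=O(K)$. We write $\Delta_i=\max_j\mu_j-\mu_i$, so that $R_\mu(T)=\sum_i\Delta_i\mathbb E_\mu[N_i]$.

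**Theorem 4.1.** *Let $K\ge3$ and $s\ge0$. Consider a consistent strategy in $\Pi_{K,s}$ that satisfies at least one of the following:*

1. *Its worst-case regret over each compact set of instances is at most $T^{1/2+o(1)}$.*
2. *$R_\mu(T)\le C\sum_{i:\Delta_i>0}\big(\Delta_i+\log(e+T\Delta_i^2)/\Delta_i\big)$ for all $T$ and $\mu$.*

*Fix interior points $z<y$ of $\mathcal X$. For all sufficiently small $\epsilon>0$, the instance $\mu=(y+\epsilon,y,\dots,y,z)$ satisfies*
$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}>\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$

Appendix C contains the proof. The obstruction is that rechecking a dropped arm ends the exploration phase, possibly while two other arms are still tied. Jin et al. asked for a $K$-armed extension of their Algorithm 3. Theorem 4.1 shows that no such extension lies in $\Pi_{K,s}$, even for Gaussian rewards.

## 5 Conclusion

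We determined how the right to reverse a commitment shortens the experiment that precedes it. For two arms, $s\ge1$ reversals divide the necessary length by $s$ under instance-dependent optimality, and by $2^s-1$ under minimax optimality. The two reversals of DETC are just enough for Gaussian rewards, at an explicit second-order cost. Two questions remain open: the exact rate for $K\ge3$, and the case of an unknown horizon.

## Appendix A. Proof of the Regret Bound of Algorithm 1

Throughout the appendices, $X_{i,n}$ is the $n$-th reward of arm $i$, drawn in advance, and $\omega$ is the strategy's independent random seed. Let

$$S_i(n)=\sum_{t\le n}(X_{i,t}-\mu_i),\qquad D(m,n)=m\,\mathrm{kl}(\hat\mu_{1,m},\mu_1)+n\,\mathrm{kl}(\hat\mu_{2,n},\mu_2).$$

We need three lemmas, which are proved in Appendix D.

**Lemma A.1.** *For $\epsilon>0$, $u\ge0$ and positive integers $k,m,n$,*
$$\mathbb P(\exists t\ge k:|\hat\mu_{i,t}-\mu_i|\ge\epsilon)\le2e^{-k\epsilon^2/(2v_+)},\qquad \mathbb P(D(m,n)\ge u)\le4(1+u)e^{-u}.$$

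Since $1+\beta_c\le C\ell$, it follows that for each constant $C_0\ge0$ and $t=m\wedge n\le T$,

$$\mathbb P\big(D(m,n)\ge\beta_c(t)-C_0\big)\le C(t/T)^c\,\ell(t)^{-5}.\tag{4}$$

**Lemma A.2.** *The following hold.*

1. *$Z(m,n)\ge(m\wedge n)(\hat\mu_{1,m}-\hat\mu_{2,n})^2/(4v_+)$.*
2. *If $\hat\mu_{1,m}\le\hat\mu_{2,n}$, then $Z(m,n)\le D(m,n)$.*
3. *$Z(n,n)\le D(n,n)+Cn\Delta^2+C\sqrt{n\Delta^2D(n,n)}$.*
4. *For $1\le k\le T$, we have $|\mathcal T\cap[k,T]|\le C\ell(k)^2$ and $\sum_{n\in\mathcal T,\,n\le k}\ell(n)^{-3}\le C/\ell(k)$.*

For the third lemma, fix an interior instance and define

$$W_n=nJ+(\theta_1-\bar\theta)S_1(n)+(\theta_2-\bar\theta)S_2(n),\qquad U_n=nd+(\theta_2-\theta_1)S_2(n).$$

Here $W_n$ is the log-likelihood ratio of $n$ pairs under $\mu$ against $(\bar\mu,\bar\mu)$. Likewise $U_n$ is that of $n$ rewards of arm 2 under $\mu$ against $(\mu_1,\mu_1)$. Set

$$n_W=\lceil bL/J\rceil,\quad n_U=\lceil L/d\rceil,\quad t_W=2n_W-\frac{W_{n_W}}J,\quad t_U=2n_U-\frac{U_{n_U}}d,\quad t^*=\max\{t_W,t_U\}.$$

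**Lemma A.3.** *Fix $B>2\max\{b/J,1/d\}$ and let $n_0=\lceil BL\rceil$. There are a constant $C_1$ and an event $F$ of probability $1-O(1/L)$ on which the following hold for large $T$ and all $0\le n\le n_0$.*

1. *$|S_i(n)|\le L^{0.1}\sqrt n$ for $i=1,2$, and $|t_W-n_W|+|t_U-n_U|\le C_1L^{0.6}$.*
2. *If $n\le t_W-C_1L^{0.4}$, then $W_n\le bL-L^{0.4}$. If $n\ge t_W+C_1L^{0.4}$, then $W_n\ge bL+L^{0.4}$.*
3. *Statement 2 also holds with $(U,t_U,L)$ in place of $(W,t_W,bL)$.*

*Moreover, for any event $F'$ of probability $1-O(1/L)$,*
$$\Delta\,\mathbb E[t^*\mathbf 1_{F'}]=R^*_\mu(T)+o(\sqrt L).\tag{5}$$

**Proof of Theorem 3.1.** Let $h=T\Delta^2$ and $A=\max\{1,224v_+\}$. Choose $h_0\ge e$ so that $2A\log h\le\sqrt h$ for all $h\ge h_0$. If $h\le h_0$, then $R_\mu(T)\le h/\Delta\le C\varphi_\alpha(h)/\Delta$. So assume $h>h_0$, and set

$$k=\big\lceil\max\{1,\ A\log h/\Delta^2\}\big\rceil_{\mathcal T}.$$

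Then $T/k\le h$. If $k\ge2$, then $k\le2A\log h/\Delta^2$, so $T/k\ge\sqrt h$ and

$$k\Delta^2\le4A\,\ell(k).\tag{6}$$

In all cases, $k/\ell(k)\le1+C/\Delta^2$. Define the bad events

$$E_1=\{\exists i,\ \exists n\ge k:\ |\hat\mu_{i,n}-\mu_i|\ge\Delta/4\},$$
$$E_2=\{\exists(m,n)\in\mathcal T^2:\ m\wedge n<k,\ D(m,n)\ge\beta_1(m\wedge n)\}.$$

Suppose that neither occurs. For $m\wedge n\ge k$, Lemma A.2(1) gives

$$Z(m,n)\ge\frac{k\Delta^2}{16v_+}\ge7\log(eh)\ge\beta_1(m\wedge n).$$

So Stage I pulls arm 2 at most $k$ times, and every check with $m\wedge n\ge k$ succeeds. Also, Stage III cannot select arm 2. For $m\wedge n\ge k$ this holds because $E_1$ fails. For $m\wedge n<k$ it follows from Lemma A.2(2), because $E_2$ fails.

Suppose in addition that $N_2>k$. Let $j$ be the last run in which arm 2 is pulled. We claim that

$$N_2\le M_j(\tau),\qquad \tau\le M_{j-1}(\tau)<k.\tag{7}$$

Only the last inequality needs an argument. During run $j$, the count of arm 1 is the grid point $M_{j-1}(\tau)$, and the count of arm 2 starts at a grid point $n'$. If $M_{j-1}(\tau)\ge k$, a check succeeds no later than when arm 2 has count $\max\{n',k\}$. Then either run $j$ contains no pull or $N_2\le k$, a contradiction.

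We can therefore write

$$\mathbb E[N_2]\le\mathbb E[N_2\mathbf 1\{N_2\le k\}]+I_1+I_2+I_3.\tag{8}$$

Here $I_1=T\,\mathbb P(E_1\cup E_2)$. The terms $I_2$ and $I_3$ are the contributions of the event $\{N_2>k\}\setminus(E_1\cup E_2)$ with $j=1$ and $j\ge2$, respectively.

**Bounding term $I_1$:** Lemma A.1 gives $\mathbb P(E_1)\le4e^{-k\Delta^2/(32v_+)}\le4/h$. At most $C\ell(n)^2$ grid pairs have minimum $n$. By (4) and Lemma A.2(4),

$$T\,\mathbb P(E_2)\le C\sum_{n\in\mathcal T,\,n<k}n\,\ell(n)^{-3}\le Ck/\ell(k).$$

Thus $I_1\le C(1+1/\Delta^2)$.

**Bounding term $I_2$:** Here the leader is arm 2. By Lemma A.2(2) and (4),

$$\mathbb P(\tau=n,\ \text{leader}=2)\le C(n/T)^b\ell(n)^{-5}.\tag{9}$$

Since $M_1(n)\le2n(T/n)^b$, (7) gives

$$I_2\le C\sum_{n\in\mathcal T,\,n<k}n\,\ell(n)^{-5}\le C(1+1/\Delta^2).$$

**Bounding term $I_3$:** By (7), a value $\tau=n$ contributes only if $n(T/n)^b\le M_{j-1}(n)<k$. In particular $k\ge2$, and (6) gives

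$$n\Delta^2\le k\Delta^2(n/T)^b\le C\ell(n)e^{-b\ell(n)}.$$

Hence $n\Delta^2(1+\beta_b(n))\le C$. By Lemma A.2(3), the inequality $Z(n,n)\ge\beta_b(n)$ now forces $D(n,n)\ge\beta_b(n)-C$. So for these $n$, (4) yields

$$\mathbb P(\tau=n)\le C(n/T)^b\ell(n)^{-5}.$$

On the other hand, (3) and (7) give

$$M_j(n)\le2(T/n)^b\,T^\alpha\big(T(n/T)^{u_{j-1}}\big)^{1-\alpha}\le2(T/n)^b\,T^\alpha k^{1-\alpha}.$$

Summing over $n$ and using (6) and $\ell(k)\ge1$,

$$I_3\le CT^\alpha k^{1-\alpha}/\ell(k)\le Ch^\alpha/\Delta^2.$$

These bounds and (8) show that $\mathbb E[N_2]\le C\big(1+(\log h+h^\alpha)/\Delta^2\big)$, which proves $\alpha$-safety.

On a fixed instance, $k=O(L)$ while $M_1(n)\ge T^b$. So $I_3=0$ for large $T$, and $I_1+I_2=O(1)$. This proves consistency.

**Completing the proof:** Fix an interior instance. Let $F'$ be the event on which all of the following hold:

- $F$ occurs, and neither $E_1$ nor $E_2$ occurs;
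- if $\tau\le n_0$, the leader is arm 1;
- $|\hat\mu_{1,m}-\mu_1|\le T^{-b/3}$ for all $m\ge T^b$.

By Lemma A.1, (9) and the bound on $I_1$, we have $\mathbb P(F')=1-O(1/L)$. We show that $N_2\le t^*+O(L^{0.4})$ on $F'$.

Grid spacings below $n_0$ are $O(1)$. By Lemma A.3(1), the projection onto $\mathcal X$ is inactive for the values of $n$ below, which are all of order $L$.

Take $n\in[t_W+C_1L^{0.4},n_0]$ and put $\lambda_n=(\hat\mu_{1,n}+\hat\mu_{2,n})/2$. By (2),

$$Z(n,n)=W_n+D(n,n)-2n\,\mathrm{kl}(\lambda_n,\bar\mu)\ge bL+L^{0.4}-O(L^{0.2})\ge\beta_b(n).$$

Thus $\tau\le t_W+O(L^{0.4})\le n_0$, and the leader is arm 1. If $s=1$, the first check succeeds and $N_2=\tau$.

If $s\ge2$, then $b\le1/2$ and $T^b\le M_1(\tau)\le2n_0T^b=o(T)$. For $n\in[t_U+C_1L^{0.4},n_0]$, the minimizer in $Z(M_1(\tau),n)$ is $\mu_1+O(T^{-b/3})$. Therefore, by (2),

$$Z(M_1(\tau),n)\ge n\,\mathrm{kl}(\hat\mu_{2,n},\mu_1)-o(1)\ge U_n-o(1)\ge\beta_1(n).$$

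Since $M_2(\tau)>n_0$, a check succeeds by the time arm 2 has $\max\{\tau,t_U\}+O(L^{0.4})$ pulls. Stage III then selects arm 1. This proves the claimed bound on $N_2$.

Substituting into (8),

$$\mathbb E[N_2]\le\mathbb E[t^*\mathbf 1_{F'}]+O(L^{0.4})+k\,\mathbb P(F'^c)+O(1),$$

and (5) gives the theorem.

For 1-subgaussian rewards, use $\mathrm{kl}(x,y)=(x-y)^2/2$ and $\theta(x)=x$. The identities (2) and Lemma A.2 are deterministic. Appendix D shows that Lemmas A.1 and A.3 remain valid, with $\sigma$ replaced by a number at most $2/\Delta$. The proof is otherwise unchanged. ∎

## Appendix B. Proof of the Lower Bound for Two Arms

Call an event *$(a,m)$-determined* if it depends only on $\omega$, the first $m$ rewards of arm $a$, and the rewards of the other arms. The next lemma holds for any number of arms.

**Lemma B.1.** *For each interior point $x$ there are constants $B_0,\delta_0,C>0$ with the following property. Let $\nu_a=x$, and obtain $\nu'$ from $\nu$ by changing $\nu_a$ to $x\pm\delta$, where $0<\delta\le\delta_0$. If $m\ge B_0L$ and $E$ is $(a,m)$-determined, then*
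$$\mathbb P_\nu(E)\le\exp\big(C(m\delta^2+\delta\sqrt{mL})\big)\,\mathbb P_{\nu'}(E)+2T^{-2}.$$

*Proof.* Let $S=\sum_{t\le m}(X_{a,t}-x)$. The relevant log-likelihood ratio is
$$m\,\mathrm{kl}(x,x\pm\delta)+(\theta(x)-\theta(x\pm\delta))S\le C(m\delta^2+\delta|S|).$$
Choose $B_0$ and $\delta_0$ so that $x\pm\sqrt{4v_+/B_0}$ and $x\pm\delta_0$ lie in $\mathcal X$. Lemma A.1 then gives $\mathbb P_\nu(|S|\ge\sqrt{4v_+mL})\le2T^{-2}$. Change measure on the complement of this event. ∎

The following lemma makes Section 3.1 rigorous.

**Lemma B.2.** *Consider a strategy as in Theorem 3.2. Let $x$ be interior, and let $n_0=\lceil BL\rceil$ with a constant $B\ge B_0$. Then*
$$\mathbb P_{(x,x)}(\tau\le n_0)\le\eta_TT^{-b},\qquad\mathbb P_{(x,x)}(N_2\le n_0)\le\eta_TT^{-1},$$
*where $\eta_T=T^{o(1)}$. If $\alpha=0$, one can take $\eta_T=O(L^3)$.*

*Proof.* Let $n_0\le m\le T$ and $1\le M\le T$. Let $E$ be an $(a,m)$-determined event on which a specified arm is pulled at least $M$ times. Move the mean of arm $a$ by $\delta$, in the direction that makes the specified arm inferior. The resulting instance $\nu'$ satisfies $\mathbb P_{\nu'}(E)\le R_{\nu'}(T)/(\delta M)$.

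With $\delta=(mL)^{-1/2}$, safety and Lemma B.1 give

$$\mathbb P_{(x,x)}(E)\le CL^2\,T^\alpha m^{1-\alpha}/M.\tag{10}$$

If $m=n_0$, we may instead fix $\delta$ and use consistency. The exponential factor in Lemma B.1 is then $T^{O(\delta)}$. Since $\delta$ is arbitrarily small,

$$\mathbb P_{(x,x)}(E)\le T^{o(1)}/M.\tag{11}$$

When $\alpha=0$, (10) lets us replace $T^{o(1)}$ in (11) by $O(L^3)$.

The event $\{N_2\le n_0\}$ is $(2,n_0)$-determined and forces $N_1\ge T/2$. So (11) proves the second claim.

For the first claim, put $m_0=n_0$ and $m_j=\lfloor T^{1-u_j}/2\rfloor$ for $1\le j\le s$. For large $T$ these increase strictly, and $m_s=\lfloor T/2\rfloor$. For each arm $a$, with other arm $a'$, define:

- $G_{a,j}$: arm $a'$ reaches $m_j$ pulls at a time when arm $a$ has at most $m_{j-1}$ pulls.
- $H_a$: the strategy makes its $s$-th reversal, into arm $a$, having so far pulled $a$ at most $m_{s-1}$ times and $a'$ fewer than $T/2$ times.

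The event $G_{a,j}$ is $(a,m_{j-1})$-determined and forces $N_{a'}\ge m_j$. The event $H_a$ is $(a,m_{s-1})$-determined. It forces $N_a\ge m_s$, because no reversal remains.

These events cover $\{\tau\le n_0\}$. To see this, split the pulls after the paired stage into maximal single-arm runs, and suppose that no $G_{a,j}$ occurs. If both counts are at most $m_{j-1}$ when run $j\le s$ starts, then both are below $m_j\le T/2$ when it ends. The horizon has not been reached, so another run follows. By induction all $s$ reversals take place, and $H_a$ occurs for the arm $a$ that is idle in run $s$.

By (11), each $G_{a,1}$ has probability at most $T^{-b+o(1)}$, and at most $CL^3T^{-b}$ if $\alpha=0$. For $j\ge2$, (10) and (3) give

$$\mathbb P_{(x,x)}(G_{a,j})\le CL^2\,T^{u_j-(1-\alpha)u_{j-1}}=CL^2T^{-b}.$$

The event $H_a$ obeys the same bound as $G_{a,s}$. A union bound finishes the proof. ∎

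**Proof of Theorem 3.2.** Choose $B$ large enough for Lemma A.3, and for Lemma B.2 at both $x=\bar\mu$ and $x=\mu_1$.

The event $\{\tau=n\}$ depends only on $\omega$ and the first $n$ pairs. The event $\{N_2=n\}$ is $(2,n)$-determined. Changing measure for each $n$ and summing, we get for every $w$

$$\mathbb P_\mu(\tau\le n_0,\ W_\tau\le w)\le e^w\eta_TT^{-b},\qquad\mathbb P_\mu(N_2\le n_0,\ U_{N_2}\le w)\le e^w\eta_TT^{-1}.\tag{12}$$

Also $N_2\ge\tau\wedge n_0$ for large $T$.

**The leading term:** Take $w=(1-\epsilon/2)bL$ in the first inequality of (12), and $w=(1-\epsilon/2)L$ in the second. Both probabilities tend to zero. On $F$ we have $W_n=nJ+O(L^{0.6})$ and $U_n=nd+O(L^{0.6})$ for all $n\le n_0$. Hence, with probability tending to one,

$$\tau\wedge n_0\ge(1-\epsilon)bL/J\qquad\text{and}\qquad N_2\ge(1-\epsilon)L/d.$$

This proves the first two assertions.

**The second-order term:** Let $\alpha=0$, and take $w=bL-L^{0.4}$ and $w=L-L^{0.4}$, respectively. Both probabilities in (12) are now $O(L^3e^{-L^{0.4}})=O(1/L)$. Let $F'$ be $F$ with these two events removed.

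On $F'$ we have $t^*\le n_0$, and Lemma A.3 gives

$$\tau\wedge n_0\ge t_W-C_1L^{0.4}\qquad\text{and}\qquad N_2\ge t_U-C_1L^{0.4}.$$

So $N_2\ge t^*-C_1L^{0.4}$ on $F'$, and (5) completes the proof. ∎

## Appendix C. Proof of the Lower Bound for $K$ Arms

**Proof of Theorem 4.1.** Let $d_K=\mathrm{kl}(z,y+\epsilon)$ and $n_1=\lfloor(1+\epsilon^2)L/d_K\rfloor$. Let $A_0$ be the event that, by the end of round $n_1$, arm $K$ has been dropped or exploration has ended. It depends only on $\omega$ and the first $n_1$ rewards of each arm.

It suffices to prove $\mathbb P_\mu(A_0)\to0$. Indeed, this gives $\liminf\mathbb E_\mu[N_K]/L\ge(1+\epsilon^2)/d_K$. For the other suboptimal arms, consistency gives $\liminf\mathbb E_\mu[N_i]/L\ge1/\mathrm{kl}(\mu_i,\mu_1)$ (Lai and Robbins, 1985).

Suppose instead that $\mathbb P_\mu(A_0)$ is bounded away from zero along a subsequence, and restrict to it. By Chebyshev's inequality the same holds for

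$$A=A_0\cap\{|S_1(n_1)|\le L^{2/3},\ |S_K(n_1)|\le L^{2/3}\},$$

where the sums are centered at $\mu$. Define the instances $\nu=(y,\dots,y,z)$ and $\nu'=(y,\dots,y,y+\epsilon/2)$, and the exponents

$$p=\frac{(1+\epsilon^2)\,\mathrm{kl}(y+\epsilon,y)}{d_K}=O(\epsilon^2),\qquad q=\frac{(1+\epsilon^2)\,\mathrm{kl}(z,y+\epsilon/2)}{d_K}=1-c_0\epsilon+O(\epsilon^2).$$

The expansions are as $\epsilon\to0$. By (2), $c_0=(y-z)/(2V(y)\,\mathrm{kl}(z,y))>0$. Put $\gamma=1-c_0\epsilon/2$.

On $A$, the likelihood ratio of $\mu$ against $\nu$ for the first $n_1$ rewards of arm 1 is $T^{p+o(1)}$. Hence

$$\mathbb P_\nu(A)\ge T^{-p-o(1)}.\tag{13}$$

We now bound the same probability from above, splitting on the length of exploration.

**Bounding late stopping:** The event $A'=A\cap\{\tau>T^\gamma\}$ is $(K,n_1)$-determined. On it, arms other than $K$ receive at least $T^\gamma-n_1$ pulls. Arm $K$ is the unique best arm under $\nu'$, so consistency gives $\mathbb P_{\nu'}(A')\le T^{-\gamma+o(1)}$. On $A$, the likelihood ratio of $\nu$ against $\nu'$ for the first $n_1$ rewards of arm $K$ is $T^{q+o(1)}$. Thus

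$$\mathbb P_\nu(A')\le T^{q-\gamma+o(1)}.\tag{14}$$

**Bounding early stopping:** For $0\le j\le s+1$, let $r_j=(1-\gamma)4^{-j}$ and $m_j=\lceil T^{1-r_j}\rceil$. If $\tau\le T^\gamma$, all counts are at most $m_0$ when exploration ends. At most $s+1$ runs follow, and $Km_{s+1}<T$ for large $T$. So there is a first $j\ge1$ such that the arm of run $j$ reaches $m_j$ pulls during that run. At that time every other arm has at most $m_{j-1}$ pulls.

Consequently, for some $a\in\{1,2\}$ and $j\le s+1$, the following $(a,m_{j-1})$-determined event occurs: some arm other than $a$ reaches $m_j$ pulls while $a$ has at most $m_{j-1}$.

Since $K\ge3$, arm $a$ has mean $y$ under $\nu$. Raise this mean by $\delta=(m_{j-1}L)^{-1/2}$, which is at least $T^{-1/2}$ for large $T$. Every other arm then has gap at least $\delta$, and either hypothesis of the theorem bounds the regret by $T^{1/2+o(1)}$. By Lemma B.1, the event has $\nu$-probability at most

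$$\frac{T^{1/2+o(1)}}{\delta m_j}=T^{r_j-r_{j-1}/2+o(1)}=T^{-r_j+o(1)}.$$

Summing over $a$ and $j$,

$$\mathbb P_\nu(\tau\le T^\gamma)\le T^{-r_{s+1}+o(1)}.\tag{15}$$

**Completing the proof:** Combining (13), (14) and (15) gives

$$p\ge\min\{\gamma-q,\ (1-\gamma)4^{-s-1}\}.$$

For small $\epsilon$, the right side is at least a positive constant times $\epsilon$, while $p=O(\epsilon^2)$. This is a contradiction. ∎

## Appendix D. Proof of Technical Lemmas

### D.1 Proof of Lemma A.1

Let $y\in\mathcal X$ with $y>\mu_i$. The likelihood ratio of mean $y$ against mean $\mu_i$ is a nonnegative martingale with expectation one. After $t$ rewards it is at least $e^{t\,\mathrm{kl}(y,\mu_i)}$ whenever $\hat\mu_{i,t}\ge y$. Ville's maximal inequality gives

$$\mathbb P(\exists t\ge k:\hat\mu_{i,t}\ge y)\le e^{-k\,\mathrm{kl}(y,\mu_i)}.$$

The lower tail is symmetric. For 1-subgaussian rewards, use the supermartingale $\exp(\lambda S_i(t)-t\lambda^2/2)$ with $\lambda=y-\mu_i$.

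Since the estimates lie in $\mathcal X$, the first claim follows from the quadratic lower bound on $\mathrm{kl}$. We also obtain $\mathbb P(t\,\mathrm{kl}(\hat\mu_{i,t},\mu_i)\ge u)\le2e^{-u}$. So $D(m,n)$ is stochastically dominated by $\log4$ plus the sum of two independent standard exponential variables. This gives the second claim. ∎

### D.2 Proof of Lemma A.2

For (1), use the quadratic lower bound on $\mathrm{kl}$ and $(x-\lambda)^2+(y-\lambda)^2\ge(x-y)^2/2$.

For (2), the segment from $(\hat\mu_{1,m},\hat\mu_{2,n})$ to $(\mu_1,\mu_2)$ contains a point $(\lambda,\lambda)$. This $\lambda$ lies between each estimate and the corresponding true mean. The claim follows because $\mathrm{kl}(x,\cdot)$ increases away from $x$.

For (3), take $\lambda=\mu_1$ and apply the second identity in (2):

$$Z(n,n)\le D(n,n)+nd+n(\hat\mu_{2,n}-\mu_2)(\theta_2-\theta_1).$$

Then use $d\le C\Delta^2$, $|\theta_2-\theta_1|\le C\Delta$ and $n(\hat\mu_{2,n}-\mu_2)^2\le CD(n,n)$.

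For (4), fix an integer $j\ge1$. The grid points with $j\le\ell(n)<j+1$ lie in an interval whose endpoints have ratio $e$. Consecutive ones have ratio at least $1+1/(j+1)$, except possibly at $T$. So there are at most $Cj$ of them. Summing over $j$ gives both bounds. ∎

### D.3 Proof of Lemma A.3

Let $F$ be the event that

$$|S_i(n)-S_i(n')|\le L^{0.1}\sqrt{|n-n'|}\qquad\text{for } i=1,2\text{ and all }0\le n,n'\le n_0.$$

The rewards have all moments, so the Marcinkiewicz–Zygmund inequality gives $\mathbb E|S_i(n)|^{30}\le Cn^{15}$. Each of the $O(L^2)$ conditions therefore fails with probability $O(L^{-3})$. Thus $\mathbb P(F^c)=O(1/L)$, and statement 1 is immediate.

Write $\widetilde W_n=W_n-nJ$. Then

$$W_n-bL=J(n-t_W)+(\widetilde W_n-\widetilde W_{n_W})+O(1).$$

On $F$,

$$|\widetilde W_n-\widetilde W_{n_W}|\le CL^{0.1}\big(\sqrt{|n-t_W|}+\sqrt{|t_W-n_W|}\big)\le\tfrac J2|n-t_W|+CL^{0.4}.$$

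This proves statement 2 for large enough $C_1$. The same argument proves statement 3.

It remains to prove (5). The variables $t_W$ and $t_U$ have means $n_W$ and $n_U$, and variances $O(L)$. By Cauchy–Schwarz, $\mathbb E[|t^*|\mathbf 1_{F'^c}]=O(1)$. So it suffices to compute $\mathbb E[t^*]$.

If $d\ne\kappa J$, then $g=|n_W-n_U|$ is of order $L$. Apply the inequality $(\xi-g)^+\le\xi^2/(4g)$ to the centered difference of $t_W$ and $t_U$. This gives $\mathbb E[t^*]=\max\{n_W,n_U\}+O(1)$.

If $d=\kappa J$, then $n_W=n_U$, and $t_W-t_U$ is a sum of $n_U$ centered i.i.d. variables of variance $\sigma^2$. The normalized sums are bounded in second moment, so the central limit theorem gives

$$\mathbb E[t^*]=n_U+\tfrac12\mathbb E|t_W-t_U|=n_U+\sigma\sqrt{n_U/(2\pi)}+o(\sqrt L).$$

For 1-subgaussian rewards with the Gaussian statistics, the coefficient of $S_2$ in $t_W-t_U$ vanishes. The variance of each summand is then $4\,\mathrm{Var}(X_{1,1})/\Delta^2\le4/\Delta^2$. ∎
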